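# The Price of Small Samples: How Much Coupling a Sampling-Based Energy Needs to Match the Full Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

MuseGNN replaces a graph-regularized energy with a sum of energies on sampled subgraphs, and ties the copies of each node to a shared embedding with a penalty of strength $\gamma$. Its link to the full-graph model was established only for $\gamma=\infty$. We determine how small $\gamma$ can be under the best offline sampler, when the number of samples is unrestricted.

Consider graphs of maximum degree $\Delta\ge3$, smoothing weight $\lambda\ge1$, inputs bounded by 1, and the ReLU constraint. If samples have $b\ge2$ nodes and may repeat nodes, the least $1+\gamma$ that always brings the optimal shared embedding within $\varepsilon\le1/4$ of the full-graph minimizer at every node is $\Theta(1/\varepsilon+\lambda\Delta/b)$. For ordinary subgraphs, the same law holds up to a logarithm, with hop radius in place of size.

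For large $\gamma$, the second term is a threshold, which we locate within a factor $\Delta/(\Delta-2)$. The first term is caused by the ReLU. Without it, ordinary subgraphs of size independent of the number of nodes reach any accuracy at any $\gamma\ge0$.

## 1 Introduction

Unfolded graph neural networks compute node embeddings by minimizing an energy that balances fidelity to the input against smoothness along edges. The minimizer can be interpreted through the energy, but computing it involves the whole graph.

To scale such models, Jiang et al. (2025) introduced MuseGNN. It fixes a collection of subgraphs in advance, gives each its own embeddings, and penalizes their distance from a shared embedding $M$ with weight $\gamma$. Their Proposition 3.1 shows that, for independent node sampling and $\gamma=\infty$, the expected energy is a rescaled full-graph energy. Their experiments use $\gamma\le3$.

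We ask how far that proposition can be improved. If the sampler may be tailored to the graph, how much coupling does $M$ need in order to reproduce the full-graph minimizer? Our answer has three parts.

1. **Constructions (Section 3).** Random walks with $b$ nodes, counted with repetition, give error $O(1/(1+\gamma))$ on all graphs of maximum degree $\Delta$ and all bounded inputs, provided
$$(1+\gamma)\,\frac{b^2-1}{3b}\ \ge\ \lambda\Delta. \tag{1}$$
A second construction uses only induced subgraphs.

2. **A threshold (Section 4).** Suppose (1), with $\Delta-2$ in place of $\Delta$, fails by a constant factor. Then for large $\gamma$ there is a graph on which every sampler has constant error, even in mean square.

3. **A barrier for ReLU (Section 5).** For $\lambda\ge1$, every sampler of bounded radius has error $\Omega(1/(1+\gamma))$ on cubic graphs of sufficiently large girth. So once $1+\gamma\ge2\lambda\Delta$, single edges are worst-case optimal among samples of bounded size, up to a constant factor.

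Corollary 5.3 combines these into the law stated in the abstract. Table 1 compares the results with the closest earlier ones.

| | coupling | covers ReLU | object recovered | lower bound over samplers |
|---|---|---|---|---|
| Jiang et al. (2025) | $\gamma=\infty$ | yes | expected energy | no |
| Pilavci et al. (2020) | $\gamma=0$, in our terms | no | minimizer, with unbounded samples | no |
| This paper | finite $\gamma$ | yes | minimizer, with bounded samples | yes |

*Table 1: Guarantees that connect sampled and full-graph smoothing.*

## 2 Background and Motivation

### 2.1 Full-Graph and Sampling-Based Energies

**Notation.** Let $G=(V,E)$ be a finite simple graph with $n$ nodes, maximum degree at most $\Delta$, Laplacian $L$ and distance $d$. We write $\|\cdot\|$ for the maximum norm and its operator norm. For $\lambda>0$ and $\gamma\ge0$, set
$$a=1+\gamma,\qquad t=\lambda/a,\qquad \tau=1+t\Delta,\qquad \kappa_b=\frac{b^2-1}{3b}.$$

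**The full graph.** The energies separate over embedding channels, so we treat one channel. Given the base model's output $f\in\mathbb R^V$, let $y^*(f)$ minimize
$$\|y-f\|_2^2+\lambda\, y^\top Ly+\sum_v\zeta(y_v).$$
In the *linear model*, $\zeta=0$. In the *ReLU model*, which is the one MuseGNN uses, $\zeta$ is $0$ on $[0,\infty)$ and $+\infty$ elsewhere.

**Moving to samples.** We describe the output of an offline sampler as follows.

**Definition 2.1.** A *design* is a finite graph $H$ with positive edge weights, together with a map $\iota$ from its vertices onto $V$. Adjacent vertices must map to equal or adjacent nodes.

- The vertices of $H$ are *copies*, and its connected components are *samples*.
- Its *size* is the largest number of copies in a sample. Its *radius* is the largest hop radius of a sample.
- It is *balanced* if all nodes have equally many copies.
- It is *ordinary* if $\iota$ is injective on each sample and all edges have the same weight.

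With $L_H$ the weighted Laplacian, the energy of a design is
$$\|Y-f\circ\iota\|_2^2+Y^\top L_HY+\gamma\|Y-M\circ\iota\|_2^2+\sum_i\zeta(Y_i). \tag{2}$$
Ordinary designs give exactly the MuseGNN energy. Their common edge weight may differ from the target $\lambda$, as it does in Proposition 3.1 of Jiang et al. Our lower bounds apply to all designs.

At the minimizer of (2), $M_v$ is the mean of $Y$ over the copies of $v$. We use this as the definition of $M$ when $\gamma=0$, and call the result $M(f)$.

**Definition 2.2.** The error of a design is
$$\operatorname{err}(H)=\sup_{\|f\|\le1}\|M(f)-y^*(f)\|.$$
The smaller quantity $\operatorname{err}_2(H)$ measures the same difference in the norm $\|x\|_H=(|H|^{-1}\sum_i x_{\iota(i)}^2)^{1/2}$, where $|H|$ is the number of copies. For balanced designs this is the root mean square over nodes.

### 2.2 Why Keep the Coupling Small?

MuseGNN alternates between updating $Y$ and updating $M$. In the linear model, one exact round multiplies a constant offset in $M$ by $\gamma/(1+\gamma)$. Halving that offset therefore takes on the order of $1+\gamma$ passes over the samples. The sample size, in turn, determines how many nodes must be processed together.

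### 2.3 Earlier Approaches

One line of work smooths along random pieces of a graph. Bénézit et al. (2010) average along paths to accelerate consensus. Salim et al. (2019) take proximal steps on random paths and obtain convergence with vanishing step sizes. Pilavci et al. (2020) show that averaging over the trees of a random spanning forest is unbiased for Laplacian smoothing. Our second construction truncates their estimator. Moumeni (2026) bounds the mean size of these trees by a hitting argument, and our Lemma A.3 applies such an argument to all moments.

A second line analyzes quadratic coupling for a given splitting of an objective (Yu, 2013; Hanzely and Richtárik, 2020). A third studies GNNs evaluated on local subgraphs without coupling (Zeng et al., 2021; Alimohammadi et al., 2023). We know of no earlier result that optimizes over the splitting, or that bounds the required coupling from below for every sampler.

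## 3 Designs that Reproduce the Full Graph

All proofs are in Appendix A.

### 3.1 Random Walks

Take a lazy random walk with $b$ nodes and lay it out as a path. Give its edges a large weight, so that its copies take nearly the same value.

**Theorem 3.1.** *Let $b\ge2$ and $a\kappa_b\ge\lambda\Delta$. Then $G$ has a balanced design whose samples are paths of $b$ copies, with a common edge weight, such that in both models*
$$\operatorname{err}(H)\le 31/a.$$
*For $b=2$, an ordinary design of edges and singletons achieves the same bound.*

The constant does not depend on $b$, $\lambda$ or $\Delta$.

### 3.2 Induced Subgraphs

Walks can repeat nodes. The next construction does not, and it applies at every coupling.

**Theorem 3.2.** *For every $\gamma\ge0$ and integer $r\ge1$, $G$ has a balanced ordinary design of induced subgraphs, with radius at most $2r\tau$ and size at most $6r\tau^2$, such that*
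$$\operatorname{err}(H)\le\begin{cases}7ae^{-r}&\text{in the linear model},\\ 7ae^{-r}+10/a&\text{in the ReLU model}.\end{cases}$$

In the linear model, the error thus decays exponentially with the sample size, even at $\gamma=0$.

## 4 The Threshold between Size and Coupling

Condition (1) is nearly necessary.

**Theorem 4.1.** *Let $\Delta\ge3$. Consider either designs of size at most $b\ge2$, with $\kappa=\kappa_b$, or designs of radius at most $k\ge1$, with $\kappa=2k$. Suppose*
$$\omega:=\sqrt{\frac{a\kappa}{\lambda(\Delta-2)}}\le1.$$
*Then there is a $\Delta$-regular graph on which every such design satisfies*
$$\operatorname{err}_2(H)\ge\frac{1-\omega}{1+\omega}-\frac{6\omega}{a}$$
*in the linear model. Half of this bound holds in the ReLU model.*

Chebyshev filters approximate $(I+\lambda L)^{-1}$ to constant mean-square accuracy with $O(\sqrt{1+\lambda\Delta})$ hops. Sampling has no such acceleration: at bounded coupling it needs $\Omega(\lambda\Delta)$ hops in the worst case.

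Theorems 3.1 and 4.1 also give the optimal error below the threshold.

**Corollary 4.2.** *In the linear model with $\Delta\ge3$ and $b\ge2$, let $\mathcal E=\sup_G\inf_H\operatorname{err}_2(H)$, over graphs of maximum degree at most $\Delta$ and designs of size at most $b$. Put*
$$\theta=\frac{a\kappa_b}{\lambda\Delta},\qquad \Gamma(\theta)=\max\Big\{0,\frac{1-\sqrt\theta}{1+\sqrt\theta}\Big\}.$$
*Then*
$$\Gamma\Big(\frac{\Delta}{\Delta-2}\,\theta\Big)-\frac6a\ \le\ \mathcal E\ \le\ \Gamma(\theta)+\frac{31}a.$$

The two sides agree as $\gamma$ and $\Delta$ grow.

## 5 A Barrier for the ReLU Model

**Arbitrary graphs.** A term of order $1/a$ cannot be removed from the ReLU bound in Theorem 3.2. To reproduce the constraint accurately, the copies of a node must see almost the same neighborhood. This fails along the boundary of a sample. Write $\partial U$ for the set of edges leaving $U$.

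**Theorem 5.1.** *Suppose $|\partial U|\ge\phi|U|$ for every set $U$ contained in the image of a single sample. Then in the ReLU model*
$$\operatorname{err}_2(H)\ge\frac{\phi\,\lambda}{46\sqrt\Delta\,(1+\lambda\Delta)\,\tau^2}\cdot\frac1a.$$

For fixed $\lambda$ and a family of bounded-degree expanders, the error is therefore $\Omega(1/a)$ even when each sample may contain half the graph.

**A bound uniform in $\lambda$.** Theorem 5.1 weakens when $\lambda\gg a$. A second argument removes this loss in the maximum norm.

**Theorem 5.2.** *There is an absolute constant $c>0$ with the following property. Let $\lambda\ge1$, $\gamma\ge0$ and $k\ge1$, and let $G$ be any cubic graph of girth at least $50(k+\lambda)$. In the ReLU model, every design of radius at most $k$ has $\operatorname{err}(H)\ge c/a$.*

**Corollary 5.3.** *Consider the ReLU model with $\lambda\ge1$, $\Delta\ge3$ and $0<\varepsilon\le1/4$. For a class of designs, let $a^*$ be the infimum of the values $1+\gamma$ at which every graph of maximum degree at most $\Delta$ has a design in the class with $\operatorname{err}\le\varepsilon$. The following hold with absolute constants.*

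1. *For designs of size at most $b\ge2$,*
$$a^*=\Theta\Big(\frac1\varepsilon+\frac{\lambda\Delta}b\Big).$$
2. *For ordinary designs of radius at most $k\ge1$,*
$$\Omega\Big(\frac1\varepsilon+\frac{\lambda\Delta}k\Big)\le a^*\le O\Big(\frac1\varepsilon+\frac{\lambda\Delta}k\log\frac{\lambda\Delta}\varepsilon\Big).$$

## 6 Conclusion

Coupling does two jobs in a sampling-based energy. It carries information between samples, and here larger samples can replace it, at the rate given by (1). It also makes the copies of a node agree on where the ReLU constraint is active. In the worst case, samples of bounded size cannot replace it in this second job.

## A Proofs

### A.1 Preliminaries

**A fixed-point equation.** Let $S=(I+L_H/a)^{-1}$. This matrix is symmetric, stochastic and block diagonal over samples. Let $\Pi$ average over the copies of each node. Define
$$\mathcal O(x)=\arg\min_Y\Big\{\|Y-x\|_2^2+\tfrac1aY^\top L_HY+\sum_i\zeta(Y_i)\Big\},$$
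$$\Psi(u)=\Pi\,\mathcal O(u\circ\iota),\qquad Ku=\Pi S(u\circ\iota).$$
We call $K$ the *kernel* of the design. It is stochastic, and it is reversible for the law of $\iota(i)$ with $i$ a uniform copy. Completing the square in (2) gives
$$M=\Psi\big((f+\gamma M)/a\big). \tag{3}$$

In the linear model $\Psi=K$. Hence $M(f)=\Phi f$ and $y^*(f)=Rf$, where
$$\Phi=\frac1a\sum_{j\ge1}\Big(\frac\gamma a\Big)^{j-1}K^j,\qquad R=(I+\lambda L)^{-1}.$$
These formulas also hold in the ReLU model when $f\ge0$, since the linear minimizers are then nonnegative. We write $K_0=(I+tL)^{-1}$. If $K=K_0$, then $\Phi=R$.

In the ReLU model, $Y=\mathcal O(x)$ is characterized by
$$(I+L_H/a)Y=x+\nu,\qquad Y,\nu\ge0,\qquad Y_i\nu_i=0.$$
At a positive maximum of $\mathcal O(x)-\mathcal O(x')$, the multiplier for $x$ vanishes. This gives $\max(\mathcal O(x)-\mathcal O(x'))\le\max(x-x')_+$. So $\Psi$ is monotone and nonexpansive in $\|\cdot\|$, and the right side of (3) is a monotone contraction in $M$.

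Since $\mathcal O$ is a proximal map, $\Psi$ is also nonexpansive in $\|\cdot\|_H$, as is $K$. Finally,
$$\mathcal O(x)\ge(Sx)_+,\qquad\text{and}\qquad \mathcal O(x)=Sx\ \text{ if }x\ge0. \tag{4}$$

**Killed walks.** At each tick, the *$\mu$-walk* dies with probability $1/(1+\mu\Delta)$, and otherwise moves by the matrix $I-L/\Delta$. Its endpoint from $v$ has law $(I+\mu L)^{-1}(v,\cdot)$. Its number of moves $J$ satisfies $\Pr[J>x]\le e^{-x/(1+\mu\Delta)}$.

**Lemma A.1.** *On the infinite $\Delta$-regular tree with $\Delta\ge3$, let $\tilde d$ be the distance between the start and end of the $\mu$-walk. For $0<\beta\le1/2$,*
$$\mathbb E(1+\beta)^{-\tilde d}\le\frac1{1+\mu(\Delta-2)\beta(1-2\beta)}.$$

*Proof.* Let $\varphi=(1+\beta)^{-d(v,\cdot)}$. Away from $v$,
$$L\varphi=\frac{\beta(\Delta-2-\beta)}{1+\beta}\,\varphi\ \ge\ (\Delta-2)\beta(1-2\beta)\,\varphi.$$
At $v$ the factor is $\Delta\beta/(1+\beta)$, which is larger. Apply the positive operator $(I+\mu L)^{-1}$ to the resulting lower bound on $(I+\mu L)\varphi$, and evaluate at $v$. ∎

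**Random forests.** On a finite weighted graph with Laplacian $L'$, draw a rooted spanning forest with probability proportional to the product of its edge weights. Given the unrooted forest, each root is uniform in its tree. We use two known facts.

- **(F1)** The matrix that averages over each tree has expectation $(I+L')^{-1}$ (Pilavci et al., 2020, Proposition 2).
- **(F2)** For $L'=tL$, the forest can be generated by processing the nodes in any order. From each node, run the $t$-walk until it dies or meets the current forest, and add its loop erasure. A place of death becomes a root (Wilson, 1996).

Finite regular graphs of each degree at least 3 and arbitrarily large girth exist (Erdős and Sachs, 1963).

### A.2 Upper Bounds

The following lemma reduces both models to a linear property of the kernel.

**Lemma A.2.** *Let $K'$ be stochastic. Suppose that for each $u$ there is $z$ with*
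$$tLz=u-K'u,\qquad \|u-z\|\le A\|u-K'u\|.$$
*Then in both models, a design with kernel $K$ has $\operatorname{err}(H)\le(4A+6)/a+a\|K-K'\|$.*

*Proof.* Fix $\|f\|\le1$. Let $\sigma$ be the identity or the positive part, according to the model. Let $W$ solve $W=\sigma(K(f+\gamma W)/a)$, and define $W'$ likewise from $K'$. The vectors $M$, $W$, $W'$ and $u'=(f+\gamma W')/a$ all have norm at most 1.

*Comparing $M$ with $W$.* In the linear model they are equal. In the ReLU model, (4) shows that the right side of (3) maps $W$ to a vector at least $W$. Hence $M\ge W$.

For $\gamma>0$, the argument of $\Psi$ at $W+1/\gamma$ is nonnegative. By (4), $W+1/\gamma$ is mapped to
$$K(f+\gamma W)/a+1/a\le W+1/\gamma.$$
Hence $M\le W+1/\gamma$. Both $M$ and $W$ take values in $[0,1]$, so $\|M-W\|\le\min(1,1/\gamma)\le2/a$.

*Comparing $W$ with $W'$.* Contraction gives
$$\|W-W'\|\le a\|(K-K')u'\|\le a\|K-K'\|. \tag{5}$$

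*Comparing $W'$ with $y^*$.* Write $W'=K'u'+\xi$ and $(I+\lambda L)y^*=f+\nu$. In the linear model $\xi=\nu=0$. In the ReLU model,
$$0\le\xi\le1/a,\qquad \nu\ge0,\qquad \xi_vW'_v=\nu_vy^*_v=0.$$
In either case, $a(u'-K'u')=f-W'+a\xi$ has norm at most 2.

Take $z$ corresponding to $u'$. Since $u'-W'=(f-W')/a$, we have $\|z-W'\|\le\delta:=2(A+1)/a$. Moreover,
$$(I+\lambda L)(z-y^*)=a\xi-\nu+(z-W').$$
Let $v$ maximize $z-y^*$. If $\xi_v=0$, this equation gives $z_v-y^*_v\le\delta$. Otherwise $W'_v=0\le y^*_v$, and the same bound holds.

Now let $v$ maximize $y^*-z$. If $\nu_v=0$, the equation gives $y^*_v-z_v\le\delta$. Otherwise $y^*_v=0\le W'_v$, and the same bound holds.

Thus $\|W'-y^*\|\le2\delta$. Adding the three comparisons proves the lemma. ∎

**Proof of Theorem 3.1.** By assumption, $P=I-tL/\kappa_b$ is symmetric and stochastic. Take as samples the walks $(x_1,\dots,x_b)$ of $P$ from a uniform start, in proportion to their probabilities. As the edge weight grows, $S$ tends to averaging over each sample. The kernel then tends to
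$$K'=\frac1{b^2}\sum_{i,j=1}^bP^{|i-j|}=\sum_{j=0}^{b-1}c_jP^j,\qquad c_0=\frac1b,\quad c_j=\frac{2(b-j)}{b^2}\ \ (j\ge1).$$
Note that $\sum_jjc_j=\kappa_b$. Define
$$Q=\sum_{j=0}^{b-1}q_jP^j,\qquad q_j=\frac1{\kappa_b}\sum_{l>j}c_l=\frac{3(b-j)(b-j-1)}{b(b^2-1)}.$$
Then $\sum_jq_j=1$, $q_j\le3c_j$, and $I-K'=\kappa_b(I-P)Q=tLQ$.

Given $u$, put $z=Qu$ and $g=u-K'u$. Then $g=tLz=\kappa_b(I-P)z$. To bound $u-z$ we use a minorization, as in renewal theory. Write
$$B=K'-Q/3=\sum_j\alpha_jP^j,\qquad \alpha_j\ge0,\quad \sum_j\alpha_j=\tfrac23,\quad \sum_jj\alpha_j\le\kappa_b.$$
We have
$$(I-B)u=g+z/3,\qquad (I-B)z=z/3+\sum_j\alpha_j(I-P^j)z.$$
Since $\|(I-P^j)z\|\le j\|g\|/\kappa_b$, subtraction gives $\|(I-B)(u-z)\|\le2\|g\|$. Also $\|(I-B)^{-1}\|\le3$. So Lemma A.2 applies with $A=6$.

To obtain a finite design, replace $t/\kappa_b$ by a slightly smaller rational number, so that the multiplicities can be integers. Then take a large finite edge weight. This achieves $\|K-K'\|\le a^{-2}$, and hence error at most $31/a$. The design is balanced because each $x_j$ is uniform.

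For $b=2$, a sample $(v,v)$ can be split into two singletons without changing $K$. ∎

**Lemma A.3.** *In the random forest for $tL$, the size $N$ of the tree containing a given node $v$ satisfies $\mathbb EN^r\le(2r\tau^2)^r$ for every integer $r\ge1$.*

*Proof.* Let $\rho=1-1/\tau$. The moment $\mathbb EN^r$ is the sum, over $v_1,\dots,v_r$, of the probability that these nodes all lie in the tree of $v$. Apply (F2) in the order $v,v_1,\dots,v_r$.

The first walk makes $j_0$ moves with probability $(1-\rho)\rho^{j_0}$, and then creates at most $1+j_0$ nodes. Suppose the current tree is $U$. Summed over starting nodes, the probability of first meeting $U$ after exactly $j\ge0$ moves is at most $\rho^j|U|$, because $I-L/\Delta$ is doubly stochastic. Such a walk adds at most $j$ nodes. Therefore
$$\mathbb EN^r\le\sum_{j_0,\dots,j_r}(1-\rho)\rho^{j_0+\dots+j_r}(1+j_0+\dots+j_{r-1})^r=\tau^r\,\mathbb E(1+J_1+\dots+J_r)^r,$$
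where the $J_i$ are independent copies of $J$.

Each $J_i$ is stochastically dominated by $\tau$ times a standard exponential variable. A sum of $r$ standard exponentials has $r$-th moment $r(r+1)\cdots(2r-1)\le(2r-1)^r$. By Minkowski's inequality, the last expectation is at most $(2r\tau)^r$. ∎

**Proof of Theorem 3.2.** Draw the random forest for $tL$. Turn a node into a singleton if its tree has more than $6r\tau^2$ nodes, or if its depth exceeds $2r\tau$. The resulting parts are connected and meet the size and radius bounds. Let $\bar K$ be the expected matrix that averages over parts.

Fix $v$, and let $v'$ be uniform in its original tree. By (F1), $v'$ has law $K_0(v,\cdot)$. Each of the following events has probability at most $e^{-r}$.

- The tree has more than $6r\tau^2$ nodes. This follows from Lemma A.3 and Markov's inequality.
- The depth of $v$ exceeds $r\tau$. This follows from (F2), started at $v$.
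- The tree distance from $v$ to $v'$ exceeds $r\tau$. This distance has the same law as the depth of $v$, since the root is uniform.

Outside these events, neither $v$ nor $v'$ is detached. We can couple $v'$ with a uniform node of the part of $v$, so that they agree whenever neither is detached. Hence $\|\bar K-K_0\|\le6e^{-r}$.

Approximate the law of the partition by a rational one. Use the induced subgraphs on the parts as samples, with a large common edge weight. This gives a balanced ordinary design with $\|K-K_0\|\le7e^{-r}$.

For $K'=K_0$, Lemma A.2 holds with $z=K_0u$ and $A=1$. This proves the ReLU bound. In the linear model, $W=M$ and $W'=y^*$, so (5) alone gives the bound. ∎

### A.3 The Threshold

Define the *mean displacement* of a design as $|H|^{-1}\sum_{i,j}S_{ij}\,d(\iota(i),\iota(j))$. It is the mean length of a stationary step of $K$. For radius at most $k$, it is at most $2k$.

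**Lemma A.4.** *A design of size at most $b$ has mean displacement at most $\kappa_b$.*

*Proof.* In a tree on $N$ vertices, the distances between unordered pairs sum to at most $\binom{N+1}3$ (Entringer et al., 1976). Indeed, removing a leaf reduces the sum by at most $\binom N2$.

By (F1), $S$ is a mixture of matrices that average over trees in $H$. The map $\iota$ does not increase distances. So a tree with $N\le b$ copies contributes at most $\frac2N\binom{N+1}3=N\kappa_N\le N\kappa_b$ to the double sum. ∎

**Proof of Theorem 4.1.** We use a mod-2 cover, in the spirit of Arzhantseva et al. (2012). Let $G_0=(V_0,E_0)$ be $\Delta$-regular with large girth. The graph $G$ has node set $V_0\times\{0,1\}^{E_0}$. A step in $G$ crosses an edge $e$ of $G_0$ and flips bit $e$.

Let $D$ be the Hamming distance between the bit strings of two nodes. It satisfies the triangle inequality, and $D\le d$.

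The claim is trivial if $6\omega\ge a$. Otherwise put $\beta=\omega/(a\kappa)$ and $s=1/(1+\beta)$. Since $\kappa\ge1/2$, we have $\beta\le2\omega/a<1/3$.

Select each bit independently with probability $(1-s)/2$, and let $\chi\in\{\pm1\}^V$ be the parity of the selected bits. Then $\mathbb E\chi_v\chi_{v'}=s^{D(v,v')}$.

*The design.* After $j$ stationary steps of $K$, the mean of $D$ is at most $j\kappa$. Jensen's inequality gives $\mathbb E\langle\chi,K^j\chi\rangle_H\ge s^{j\kappa}$. Also $s^{-\kappa}\le e^{\omega/a}\le1+\omega/a+\omega^2/a^2$. Summing the series for $\Phi$ gives
$$\mathbb E\langle\chi,\Phi\chi\rangle_H\ge\frac1{1+a(s^{-\kappa}-1)}\ge\frac1{1+\omega}-\frac\omega a.$$

*The full graph.* Suppose the $\lambda$-walk makes fewer moves than the girth of $G_0$. Its projection then traces a tree in $G_0$. The edges crossed an odd number of times form the tree path between its endpoints. So $D$ equals the distance $\tilde d$ between the ends of its lift to the $\Delta$-regular tree.

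Choose the girth so that this supposition fails with probability at most $\omega/a$. Since $\lambda(\Delta-2)\beta=1/\omega$, Lemma A.1 gives, at every node $v$,
$$\mathbb E\,\chi_v(R\chi)_v\le\frac{\omega}{1+\omega-2\beta}+\frac\omega a\le\frac\omega{1+\omega}+2\beta+\frac\omega a\le\frac\omega{1+\omega}+\frac{5\omega}a.$$

Subtract the two estimates. As $\|\chi\|_H=1$, some $\chi$ has $\|(\Phi-R)\chi\|_H$ at least the stated bound. In the ReLU model, the nonnegative input $(1+\chi)/2$ has error vector $(\Phi-R)\chi/2$. ∎

**Proof of Corollary 4.2.** The lower bound follows from Theorem 4.1. For $\theta\ge1$, the upper bound is Theorem 3.1.

For $\theta<1$, apply Theorem 3.1 with target $\theta\lambda$. The design is balanced, and
$$\|(I+\theta\lambda L)^{-1}-R\|_{2\to2}\le\sup_{x\ge0}\Big(\frac1{1+\theta x}-\frac1{1+x}\Big)=\Gamma(\theta).\qquad∎$$

### A.4 The ReLU Barrier

For a copy $i$, define a probability vector on $V$ by $p_i(v)=\sum_{j:\iota(j)=v}S_{ij}$. The next lemma turns accuracy of the shared embedding into a constraint on individual copies.

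**Lemma A.5.** *Work in the ReLU model, with either norm $\|\cdot\|_\bullet\in\{\|\cdot\|,\|\cdot\|_H\}$ and the corresponding error $\varepsilon$. For $y\ge0$, set*
$$u=(I+tL)y,\qquad F=\|(I+\lambda L)y\|,\qquad Z_i=p_i\cdot u.$$
*Then*
$$\|Ku-y\|_\bullet\le4\varepsilon F,\qquad \big\|\mathbf 1_{\{y=0\}}\,\Pi|Z|\big\|_\bullet\le8\varepsilon F.$$

*Proof.* Let $f=(I+\lambda L)y$. Then $y^*(f)=Rf=y$ and $u=(f+\gamma y)/a$. Both minimizers are positively homogeneous in $f$, so $\|M(f)-y\|_\bullet\le\varepsilon F$. By (3) and nonexpansiveness, $\|\Psi(u)-y\|_\bullet\le2\varepsilon F$.

Applying the error bound to the nonnegative inputs $f_+$ and $f_-$ gives $\|\Phi f-y\|_\bullet\le2\varepsilon F$. The linear form of (3) then gives the first claim.

By (4), $\Pi|Z|=2\Pi Z_+-Ku\le2\Psi(u)-Ku$. Where $y=0$, the right side equals $2(\Psi(u)-y)-(Ku-y)$. This gives the second claim. ∎

**Proof of Theorem 5.1.** Let $\varepsilon=\operatorname{err}_2(H)$, and draw $y$ uniformly from $\{0,1\}^V$. Then $F\le1+\lambda\Delta$.

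For a copy $i$ of $v$, put $g_i=(I+tL)p_i-e_v$, where $e_v$ is a coordinate vector. When $y_v=0$, we have $Z_i=g_i\cdot y$. The entries of $g_i$ sum to zero, so $|g_i\cdot y|$ is unchanged by $y\mapsto1-y$.

For independent uniform signs $\xi$, Khinchin's inequality states that $\mathbb E|g\cdot\xi|\ge\|g\|_2/\sqrt2$ (Szarek, 1976). Hence
$$\mathbb E\big[\mathbf 1_{y_v=0}|Z_i|\big]=\tfrac12\mathbb E|g_i\cdot y|=\tfrac14\mathbb E|g_i\cdot\xi|\ge\frac{\|g_i\|_2}{4\sqrt2}.$$
Now $p_i-K_0e_v=K_0g_i$, and $K_0$ contracts the Euclidean norm. Average over copies and apply Lemma A.5, bounding the mean by the root mean square. This gives
$$\sum_i\|p_i-K_0e_{\iota(i)}\|_2\le46\,\varepsilon(1+\lambda\Delta)|H|. \tag{6}$$

For a sample $C$, let $n_C(v)$ count its copies of $v$. Since $S$ is symmetric and block diagonal,
$$\sum_{i\in C,\ \iota(i)=v}p_i(v')=\sum_{j\in C,\ \iota(j)=v'}p_j(v).$$
Compare the left side with $n_C(v)K_0(v,v')$ and the right side with $n_C(v')K_0(v,v')$. Summing over edges and samples, and using Cauchy–Schwarz, gives
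$$\sum_C\sum_{\{v,v'\}\in E}K_0(v,v')\,|n_C(v)-n_C(v')|\le\sqrt\Delta\sum_i\|p_i-K_0e_{\iota(i)}\|_2. \tag{7}$$

From $(I+tL)K_0=I$ and $K_0\ge0$ we get $K_0(v,v)\ge1/\tau$, and then $K_0(v,v')\ge t/\tau^2$ on edges. Applying the expansion hypothesis to the level sets of $n_C$ gives
$$\sum_{\{v,v'\}\in E}|n_C(v)-n_C(v')|\ge\phi|C|.$$
So the left side of (7) is at least $t\phi|H|/\tau^2$. Combining this with (6) and $t=\lambda/a$ proves the theorem. ∎

**Proof of Theorem 5.2.** The image of a sample lies in a ball of radius $k$, which induces a tree. Every subset $U$ of this ball has $|\partial U|\ge|U|$. If $t\le1600$, Theorem 5.1 with $\phi=1$ and $\lambda\ge1$ gives the result.

Assume now that $t>1600$, and let $m=\lfloor t/100\rfloor$. Then $m\ge16$ and $t/m\le107$. Write $\operatorname{err}(H)=\eta/a$. We may assume $\eta\le1/16$. By the girth assumption, every ball of radius $2k+2m+2$ induces a tree.

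*Step 1: the kernel moves far.* Fix $v$, and let $u$ be the indicator of $\{d(v,\cdot)<4m\}$. With probability at least $1-e^{-6}$, the number of moves of the $t$-walk is at most half the girth. Its distance from $v$ then equals that of its lift to the cubic tree. Lemma A.1 with $\beta=1/(4m)$ gives
$$(K_0u)_v\le e\cdot\frac{8m}t+e^{-6}<\frac14.$$
Apply Lemma A.5 to $y=K_0u$. Here $(I+\lambda L)y=au-\gamma y$, so $F\le a$. Therefore $(Ku)_v\le1/4+4\eta\le1/2$.

Draw a uniform copy $i$, and then draw $j$ from the row $S_{i\cdot}$. We have shown that
$$\Pr[d(\iota(i),\iota(j))\ge4m]\ge1/2.$$

*Step 2: its direction is predictable.* The underlying idea is the mass-transport obstruction for graphs of large girth (compare Willett, 2011). Anchor each sample at the image of one of its centers. The geodesic from $\iota(i)$ to $\iota(j)$ takes $U(i,j)$ steps toward the anchor, followed by $U(j,i)$ steps away from it.

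The pair $(i,j)$ is exchangeable because $S$ is symmetric. Writing $U=U(i,j)$, we obtain $\Pr[U\ge2m]\ge1/4$. Hence some $h\in\{m,\dots,2m-1\}$ satisfies
$$\Pr[U>h]\ge\tfrac14,\qquad \Pr[U=h]\le\tfrac1m\le\tfrac1{16}. \tag{8}$$

For any node $v$, root its ball of radius $2k+2m+2$ at $v$. Each node $x$ at depth $h$ has two children. Define $\varphi_x$ to be $1-2^{-d(x,\cdot)}$ on the subtree of one child, the negative of this on the subtree of the other, and zero elsewhere. Direct calculation shows that $L\varphi_x=0$ at all non-leaf nodes of the ball. Different nodes $x$ give disjoint supports.

We claim that every copy $i$ of $v$ satisfies
$$\max_x|p_i\cdot\varphi_x|\ge\tfrac12\Pr[U>h\mid i]-\Pr[U=h\mid i].$$
If the anchor is within distance $h$ of $v$, the right side is at most zero. Otherwise, take $x$ on the path to the anchor. The event $U>h$ puts $\iota(j)$ in the subtree that leads to the anchor, where $\varphi_x$ has one sign and magnitude at least $1/2$. Reaching the other subtree requires $U=h$. This proves the claim.

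By (8), for some $v$ the mean of $\max_x|p_i\cdot\varphi_x|$ over its copies is at least $1/16$. Independent uniform signs satisfy $\mathbb E|\sum_x\xi_xc_x|\ge\max_x|c_x|$ for all real $c_x$. So some function $\varphi=\sum_x\xi_x\varphi_x$ has
$$\operatorname*{mean}_{i:\ \iota(i)=v}|p_i\cdot\varphi|\ge\tfrac1{16}. \tag{9}$$

*Step 3: the constraint detects this direction.* Let $\vartheta$ equal 1 up to distance $2k+1$ from $v$, and decrease linearly to 0 over the next $m$ levels. Put $\psi=\min\{1,d(v,\cdot)/m\}$ and
$$y^\pm=\psi\pm\vartheta\varphi.$$
We have $|\varphi|\le1$, and $\varphi=0$ up to depth $m$. Thus $0\le y^\pm\le2$ and $y^\pm_v=0$.

Since $\varphi$ is harmonic on the support of $\vartheta$,
$$L(\vartheta\varphi)(x)=\sum_{x'\sim x}\big(\vartheta(x)-\vartheta(x')\big)\varphi(x').$$
This has magnitude at most $3/m$, and it vanishes within distance $2k$ of $v$. Also $\|L\psi\|\le3/m$. Both $y^+$ and $y^-$ therefore have $F\le2+6\lambda/m\le644a$.

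Let $Z^\pm$ be their vectors from Lemma A.5. For a copy $i$ of $v$, the vector $p_i$ is supported within distance $2k$ of $v$. Hence $Z_i^+-Z_i^-=2\,p_i\cdot\varphi$. Lemma A.5 and (9) now give $1/16\le8\cdot644\,\eta$. So $\eta$ is bounded below by an absolute constant. ∎

### A.5 The Optimal Coupling

**Proof of Corollary 5.3.** *Lower bounds.* A design of size at most $b$ has radius at most $b$. So Theorem 5.2 gives $a\ge c/\varepsilon$ in both parts.

If $\omega\le1/20$, Theorem 4.1 gives ReLU error at least $\frac12(\frac{19}{21}-\frac3{10})>\frac14$. Thus we also need $a\ge\lambda(\Delta-2)/(400\kappa)$, where $\kappa=\kappa_b\le b/3$ or $\kappa=2k$.

*Upper bound in part 1.* Apply Theorem 3.1 with $a=\max\{31/\varepsilon,\lambda\Delta/\kappa_b\}$, and use $\kappa_b\ge b/4$.

*Upper bound in part 2.* Put
$$a_0=\max\{31/\varepsilon,\,2\lambda\Delta\},\qquad r=\lceil\ln(14a_0/\varepsilon)\rceil=O(\log(\lambda\Delta/\varepsilon)).$$
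If $k\le4r$, use Theorem 3.1 with $b=2$ and $a=a_0$. In this case $a_0=O(1/\varepsilon+r\lambda\Delta/k)$.

Otherwise, use Theorem 3.2 with $a=\max\{20/\varepsilon,\,4r\lambda\Delta/k\}\le a_0$. The radius is at most $2r+2r\lambda\Delta/a\le k$. The error is at most $10/a+7a_0e^{-r}\le\varepsilon$. ∎

## B Limitations

The results concern exact minimizers and the shared embedding $M$, which is the variable in Proposition 3.1 of Jiang et al. They make no claim about training or test accuracy. The lower bounds do not cover reading the output only from selected seed copies. The upper bounds use finitely many samples and finite edge weights, but optimize neither.

For ordinary designs measured by *size*, a gap remains. Theorem 4.1 requires coupling of order $\lambda\Delta/b$, while Theorem 3.2 uses order $\lambda\Delta/\sqrt b$, up to logarithms and the $1/\varepsilon$ term. We do not know whether repeated nodes are needed to attain the smaller value.
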